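# STRONGLY POLYNOMIAL MINIMIZATION OF AN ALMOST-CONVEX AND ALMOST-CONCAVE FUNCTION FROM ITS LEVEL HYPERPLANES ON A COVERING SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $f$ be continuous, almost-convex and almost-concave on a simplex, and let $D$ be a polytope in this simplex, given by $m$ linear inequalities with real coefficients. Suppose that the level hyperplane of $f$ through any point of the simplex can be obtained exactly. We find an exact minimizer of $f$ over $D$ using $O(m^{14}\log^4 m)$ such hyperplanes and as many linear programs over $D$. The bound does not depend on $f$, on the coefficients, or on the position of $D$ in the simplex. Combined with recent results on linear programming, this gives a strongly polynomial algorithm in the real-number model.*

## 1. INTRODUCTION

This paper concerns the minimization of an almost-convex and almost-concave function (not necessarily differentiable) under linear constraints. For such functions, adjacent-vertex methods work as they do in linear programming [8]. Nguyen Anh Tuan and Pham Canh Duong [10] proposed a dual method, which may be started from a simplex covering the feasible set and evaluates the objective at infeasible points. They proved that it is finite. We ask whether this class of problems is actually as easy as linear programming.

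If the function is defined on the whole space, its level hyperplanes cannot meet. They are then parallel, and the problem is a linear program. On a covering simplex the hyperplanes may turn as the level changes, and the class involves arbitrary functions of one variable (see Section 4).

Exact methods with bounds independent of the data are known in special cases. Linear fractional programs reduce to linear programs [1]. Parametric search [9] uses the algebraic dependence of the costs on the level. Dinkelbach's method [4] and its accelerated form are strongly polynomial for ratios over 0–1 sets and for some other structured problems [12], [2]. In general one can use bisection or cutting planes [6], whose bounds involve the accuracy or the length of the data. Linear programming itself has recently been solved in strongly polynomial time [11], [7]. These algorithms need the cost vector, however, and the one that matters here is the level hyperplane at the unknown optimum. We know of no published bound for the present class that is polynomial in the dimensions alone.

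Our main result is Theorem 9. *If exact level hyperplanes are available on a covering simplex, then the problem reduces to polynomially many linear programs over its own feasible set.* The polynomial depends only on the number of constraints. No smoothness or condition number is involved, and the feasible set may be degenerate, lower-dimensional, or touch the boundary of the simplex.

Section 2 collects the properties of level hyperplanes. Section 3 gives the algorithm, which searches for the dual multipliers of the unknown optimal hyperplane and uses infeasible points to bound them from above. Section 4 treats linear programs whose costs are monotone functions of a parameter.

## 2. PRELIMINARIES

Let $\Sigma=\{x\in R^n: x\ge 0,\ \sum_i x_i=1\}$, $n\ge2$, with vertices $e^1,\dots,e^n$. Every simplex takes this form in barycentric coordinates. Affine functions on $\Sigma$ are written as linear forms $l(x)=\sum_i l_ix_i$.

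**Definition 1.** A function $f$ on a convex set is *almost-convex and almost-concave* if, whenever $u$ lies strictly between $x$ and $y$,

$$f(x)=f(y)\Rightarrow f(u)=f(x),\qquad f(x)<f(y)\Rightarrow f(x)<f(u)<f(y).$$

This is the class named in the title of [10]. The text of [10] asks only for quasi-concavity, which also allows a flat region at the minimum value. Such functions are not treated here.

**Definition 2.** Let $f$ be defined on a polytope $Q\subset\Sigma$ and let $q\in Q$. A linear form $l$ is a *level form* at $q$ if

$$\operatorname{sign} l(x)=\operatorname{sign}(f(x)-f(q)),\quad\forall x\in Q .$$

The number $f(q)$ is called its *level*.

If $f$ is differentiable, pseudoconvex and pseudoconcave, then $\langle\nabla f(q),x-q\rangle$ is a level form. The following standard fact covers the general case.

**Theorem 1.** *A continuous, almost-convex and almost-concave function on $Q$ has a level form at every point.*

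*Proof.* Put $t=f(q)$. If $t$ is the minimum or the maximum of $f$, then by Definition 1 the set $\{f=t\}$ is a face of $Q$. A form exposing this face, with the appropriate sign, will do.

Otherwise $A=\{f<t\}$ and $B=\{f>t\}$ are nonempty, disjoint, convex and open in $Q$. Hence some form $l$, nonconstant on $Q$, satisfies $l\le0$ on $A$ and $l\ge0$ on $B$. By openness there are $a\in A$ and $b\in B$ with $l(a)<0<l(b)$.

If $x\in A$ had $l(x)=0$, a small move towards $b$ would give a point of $A$ with $l>0$. So $l<0$ on $A$, and likewise $l>0$ on $B$. Finally, if $f(x)=t$, then $(x,a]\subset A$ and $(x,b]\subset B$, whence $l(x)=0$. ∎

The algorithm will use no property of $f$ other than the existence of level forms.

**Theorem 2.** *Let $z\in\Sigma$, and let $l,l'$ be level forms on $\Sigma$ with $l(z)=l'(z)=-1$. Suppose that the level of $l'$ does not exceed that of $l$.*

*1) If $x\in\Sigma$ and $l(x)\ge0$, then $l'(x)\ge l(x)$.*

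*2) If $l$ has a positive coefficient and $\mu=\min\{l'_i/l_i: l_i>0\}$, then $\mu\ge1$ and all coefficients of $l'-\mu l$ are nonnegative.*

*Proof.* 1) Put $\theta=l(x)$ and $q=(x+\theta z)/(1+\theta)$. Then $l(q)=0$, so $f(q)$ is the level of $l$. Therefore $l'(q)\ge0$, that is, $l'(x)\ge\theta$.

2) Part 1), applied at the vertices of $\Sigma$, gives $\mu\ge1$, and also $l'_k\ge0$ when $l_k=0$. For $l_k>0$ the claim follows from the definition of $\mu$. Let $l_k<0$, and let $i$ attain the minimum. The form $l$ vanishes at the nonnegative vector $l_ie^k-l_ke^i$. By 1), $l_il'_k-l_kl'_i\ge0$, which means $l'_k\ge\mu l_k$. ∎

## 3. ALMOST-CONVEX AND ALMOST-CONCAVE PROGRAMS OVER LINEAR CONSTRAINT SETS

### 3.1. Problem setting

We study the problem

$$(P)\qquad \min\{f(x):x\in D\},\qquad D=\{x\in\Sigma:\ s_j(x):=\langle a^j,x\rangle\ge0,\ j=1,\dots,m\}.$$

Here $f$ is continuous, almost-convex and almost-concave on $\Sigma$, and $D\neq\emptyset$. The constraints of the simplex are included in the list: $s_i(x)=x_i$ for $i\le n$.

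We compute with real numbers, using the four arithmetic operations and comparisons. An oracle returns a level form on $\Sigma$ at any given $q\in\Sigma$. An *LP call* returns a vertex of $D$ minimizing a given linear form.

Let $x^*$ be a vertex of $D$ with the least value of $f$, and put $f^*=f(x^*)$. A level form at $x^*$ is nonnegative at all vertices of $D$, so $x^*$ solves $(P)$.

A *probe* at $q\in\Sigma$ consists in obtaining a level form at $q$ and minimizing it over $D$. The minimum has the sign of $f^*-f(q)$. **If it is zero, the vertex returned solves $(P)$ and the whole computation stops.** In what follows we describe the computation as long as this has not happened.

Let $z$ be a vertex of $\Sigma$ with $f(z)<f^*$; it will be chosen in Theorem 7. Denote by $h$ a level form at $x^*$ with $h(z)=-1$. This form is unknown, and $h\ge0$ on $D$. For $x\in\Sigma$ and $\theta\ge0$, a probe at

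$$q=\frac{x+\theta z}{1+\theta}$$

decides whether $h(x)>\theta$ or $h(x)<\theta$. We call this *testing $h(x)$ against $\theta$*.

If $h(x)>\theta$, the form obtained has level above $f^*$. We scale it to have the value $-1$ at $z$, and it then has the value $\theta$ at $x$. Among all forms obtained in this way we keep one of lowest level, called the *current form* $l$. A new level $f(q)$ is compared with the current one through the sign of $l(q)$.

Theorem 2 and the inequality $h\ge0$ on $D$ give two properties.

**(A)** $l\le h$ on $D$, and $l(x^*)<0$.

**(B)** Once a test has shown $h(x)>\theta$, the current form satisfies $l(x)\ge\theta$ from then on.

We shall also use Farkas' lemma: every linear form that is nonnegative on $D$ is a nonnegative combination of $s_1,\dots,s_m$.

### 3.2. Theoretical background

Let $\xi$ be the list of the coefficients of $a^1,\dots,a^m$, followed by at most $m$ further real numbers, called *parameters*. The parameters are fixed separately in each application and need not be known to the algorithm. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Put $d=Cm^2$, where $C$ is an absolute integer constant.

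**Definition 3.** A positive number is *simple* if it equals $F(\xi)/G(\xi)$, where $F,G$ are integer polynomials of degree at most $d$ and norm at most $2^d$.

Let $v$ be a vertex of $D$. Consider the value at $v$ of some $s_j$, of a form whose coefficients are parameters, or of a combination of the $s_j$ whose weights are parameters. By Cramer's rule, each is a quotient of integer polynomials in $\xi$ of degree $O(n)$ and norm $2^{O(m\log m)}$. We fix $C$ so that every positive number obtained by multiplying and dividing at most four such values and one positive integer not exceeding $8m^3$ is simple. Positive parameters are simple as well.

The next theorem is a multiplicative counterpart of the lemma of Goemans used in [12]. A counting argument of the same kind is applied to minors in [11]; see [7, Section 4.2].

**Theorem 3.** *There is $S=O(m^2\log m)$, independent of $\xi$, with the following property. If $\rho_1,\dots,\rho_K$ are quotients of simple numbers, $\rho_1\ge2$ and $\rho_{i+1}\ge\rho_i^2$ for all $i<K$, then $K\le S$.*

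*Proof.* By induction, $\rho_i\ge2\rho_1\cdots\rho_{i-1}$. Hence any two of the $2^K$ products $\prod_{i\in I}\rho_i$, $I\subset\{1,\dots,K\}$, differ by a factor of at least 2. It follows that the $2^{2^K}$ sums of subfamilies of these products are distinct.

Write $\rho_i=F_i(\xi)/G_i(\xi)$, with degrees at most $2d$ and norms at most $4^d$. After multiplication by $\prod_iG_i(\xi)\ne0$, each sum is the value at $\xi$ of an integer polynomial of degree at most $2dK$ and norm at most $2^{3dK}$.

Let $r\le m^2+m$ be the length of $\xi$. There are at most $(2dK+1)^r$ possible monomials, and at most $2^{3dK+2}$ choices for each coefficient. Since distinct sums require distinct polynomials,

$$2^K\le(3dK+2)^{r+1}.$$

This gives $K=O(r\log(rd))=O(m^2\log m)$. ∎

We now describe a search scheme that will be used several times. Let $\tau\in R^N$ be an unknown vector whose entries are simple or zero. Suppose that an upper bound $U\in(0,\infty]^N$, $U\ge\tau$, is known.

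**Definition 4.** A *trial* is a procedure which receives a vector $V\in(0,\infty]^N$ with $V\le U$ and does one of the following.

a) It *ends* the search.

b) It *rejects* $V$. This is allowed only if $V_j<\tau_j$ for some $j$, which need not be identified.

c) It *returns* an index $k$ and a finite number $u>0$ such that $\tau_k\le u\le V_k/2$ and the interval $[u,V_k]$ contains a simple number.

The scheme extrapolates the progress made so far in all coordinates at once. It is related to the look-ahead step of [2], but works on a logarithmic scale.

**ALGORITHM 1.**

*Initialization.* Set $W=U$.

*Iteration.* Put $V_j=U_j^2/W_j$ if $U_j$ is finite, and $V_j=\infty$ otherwise. Perform the trial at $V$.

a) If it ends the search, stop.

b) If it rejects $V$, set $W=U$.

c) If it returns $(k,u)$, set $U_k=u$. If $U_k$ was infinite before this step, then also set $W=U$.

**Theorem 4.** *Algorithm 1 performs $O(N^2S^2)$ trials.*

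*Proof.* The vector $U$ never increases, and $U\ge\tau$ throughout. Call the period between two consecutive assignments $W=U$ an *epoch*.

We first bound the length of an epoch. Fix $k$ with $W_k$ finite, and let $u_0=W_k,u_1,u_2,\dots$ be the successive values of $U_k$ in the epoch. For $i\ge1$ there is a simple number $\varphi_i\in[u_i,\ u_{i-1}^2/u_0]$. Put $b_i=u_0/\varphi_i\ge1$. Then

$$b_{i+1}\ge(u_0/u_i)^2\ge b_i^2,\qquad b_2/b_1\ge u_0/u_1\ge2 .$$

So the numbers $\rho_i=b_{i+1}/b_1=\varphi_1/\varphi_{i+1}$ satisfy the hypothesis of Theorem 3. Thus $U_k$ changes at most $S+1$ times, and an epoch has at most $N(S+1)+1$ trials.

Next we count the epochs. At most $N$ of them end because an infinite bound becomes finite. Charge each epoch ending in a rejection to an index $j$ with $V_j<\tau_j$. Then $\tau_j>0$. Moreover, $U_j$ has changed during the epoch, since otherwise $V_j=U_j\ge\tau_j$.

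Suppose that $L\ge2$ epochs are charged to $j$. Let $\alpha_i$ and $\beta_i$ be the values of $U_j/\tau_j$ at the beginning and at the end of the $i$-th of them. Then

$$\beta_i^2<\alpha_i,\qquad \alpha_i\ge2\beta_i\ge2,\qquad \alpha_{i+1}\le\beta_i .$$

Each interval $[\beta_i,\alpha_i]$ contains a quotient $\gamma_i$ of simple numbers, and

$$\gamma_{i+2}^2\le\beta_{i+1}^2<\alpha_{i+1}\le\gamma_i,\qquad \gamma_{L-1}\ge\alpha_L\ge2 .$$

Theorem 3, applied to $\gamma_{L-1},\gamma_{L-3},\dots$, gives $L\le2S+1$. Hence there are $O(NS)$ epochs, and the theorem follows. ∎

### 3.3. Auxiliary procedures

The first procedure maximizes a ratio within a factor of two.

**Theorem 5.** *Let $H=\sum_iV_is_i$ with known positive weights $V_i$, and suppose that $s_j$ is not identically zero on $D$. With $O(S^2)$ LP calls one can find a vertex $v$ of $D$ such that*

$$\frac{s_j(x)}{H(x)}\le2\,\frac{s_j(v)}{H(v)},\quad\forall x\in D. \tag{1}$$

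*Proof.* We have $H>0$ on $D$. Let $\tau$ be the least value of $H/s_j$ over the vertices with $s_j>0$, so that $H\ge\tau s_j$ on $D$. Apply Algorithm 1 with $N=1$ and with the weights as parameters. The initial bound is the value of $H/s_j$ at a vertex maximizing $s_j$.

Given a trial value $T$, minimize $H-\frac T2s_j$. If the minimum is negative and attained at $v$, return the simple number $H(v)/s_j(v)$. Otherwise $T\le2\tau$, and we minimize $H-Ts_j$. If this minimum is positive, then $T<\tau$ and we reject. If not, the vertex found satisfies $H(v)\le2\tau s_j(v)$. This implies (1), and we end the search. ∎

The other two procedures share the following pattern.

**Theorem 6.** *Let $g$ be a known linear form with $g(x^*)>0$. Suppose that a rule, given a vertex $v$ of $D$ with $g(v)>0$, either accepts $v$ or names an index $k$ such that*

$$v_k>0,\qquad \frac{x^*_k}{g(x^*)}\le\frac{v_k}{4n\,g(v)}. \tag{2}$$

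*Then an accepted vertex can be found with $O(n^2S^2)$ LP calls and applications of the rule.*

*Proof.* Apply Algorithm 1 with $N=n$, $\tau_i=x_i^*/g(x^*)$ and all initial bounds infinite. The parameters are the coefficients of $g$. Given $V$, maximize

$$2n\,g(x)-\sum_i x_i/V_i$$

over $D$, where $1/\infty=0$. If $V\ge\tau$, the value at $x^*$ is at least $n\,g(x^*)>0$. So we may reject $V$ when the maximum is not positive.

Otherwise the vertex $v$ found satisfies $g(v)>0$ and $v_i/g(v)\le2nV_i$ for all $i$. If the rule accepts $v$, end the search. If it names $k$, return $k$ and the simple number $u=v_k/(4n\,g(v))$. Then $\tau_k\le u\le V_k/2$, as required. ∎

We can now choose $z$.

**Theorem 7.** *With $O(n^4S^2)$ probes and LP calls one can solve $(P)$, or find vertices $z,o$ of $\Sigma$ and a number $\theta_0>0$ such that $f(z)<f^*$ and, for this $z$,*

$$\theta_0<h(o)<2\theta_0. \tag{3}$$

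*Proof.* Probe all vertices of $\Sigma$, and let $c$ be a level form at $x^*$. Since the computation has not stopped, no $c_i$ is zero. As $c(x^*)=0$, the least of the numbers $c_ix_i^*$ is negative. Let it be attained at $i=j$.

Suppose for the moment that $j$ is known, and take $z=e^j$. Then $f(z)<f^*$, $x_j^*>0$ and $h_j=-1$. The numbers $h_ix_i^*$ are at least $-x_j^*$ and have sum zero. Therefore

$$h_ix_i^*\le n\,x_j^*,\quad\forall i. \tag{4}$$

Apply Theorem 6 with $g(x)=x_j$ and the following rule. For every $i$ with $v_i>0$, test $h(e^i)$ against $4n^2v_j/v_i$. If $h_k>4n^2v_j/v_k$ for some $k$, name this index. By (4),

$$x_k^*/x_j^*\le n/h_k\le v_k/(4nv_j),$$

which is (2). If there is no such $k$, accept $v$.

Let $v$ be accepted. Since $h(v)\ge0$ and $h_j=-1$, some $i$ satisfies $h_iv_i>v_j/n$, and it is found with at most $n$ tests. For $o=e^i$ and $\theta=v_j/(nv_i)$ we have

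$$\theta<h(o)<4n^3\theta .$$

Tests against $2\theta,4\theta,\dots$ now give (3) in $O(\log n)$ steps.

Since $j$ is not known, we run this search for all $j$ with $f(e^j)<f^*$, giving each run one trial in turn, and use the first vertex accepted in any run. The preceding paragraph does not use (4), so it applies to that run. The run with the correct $j$ gives the stated bound. ∎

From now on $z,o,\theta_0$ are fixed. The test of $h(o)$ against $\theta_0$ provides a current form. By (B), (3) and Theorem 2, this and every later current form satisfy

$$\theta_0\le l(o)\le h(o)<2\theta_0. \tag{5}$$

**Theorem 8.** *Let $l$ be the current form at some moment, and put $g=-l$. With $O(n^2S^2)$ probes and LP calls one can solve $(P)$, or find a vertex $v$ of $D$ such that*

$$g(v)>0,\qquad h(v)\le8n^2g(v). \tag{6}$$

*Proof.* By (A), $g(x^*)>0$. Apply Theorem 6, keeping $g$ fixed. Given $v$, test $h(v)$ against $8n^2g(v)$, and accept $v$ if $h(v)$ is smaller.

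Otherwise the new current form $l'$ satisfies $l'(v)\ge8n^2g(v)$. Compute $\mu$ as in Theorem 2. By (5) we have $1\le\mu\le2$, and the form $p=l'+\mu g$ has nonnegative coefficients. Since $p(v)\ge8n^2g(v)$, we can name an index $k$ with $p_kv_k\ge8n\,g(v)$. On the other hand, $l'(x^*)<0$ implies

$$p_kx_k^*\le p(x^*)\le2g(x^*).$$

These two inequalities give (2). ∎

### 3.4. ALGORITHM 2

Since $h\ge0$ on $D$, there is a vector $y\ge0$ such that

$$h=\sum_jy_js_j\quad\text{on }D. \tag{7}$$

Let $J$ be the set of indices $j$ for which $s_j$ is not identically zero on $D$. It is found with $m$ LP calls, and we take $y_j=0$ for $j\notin J$. The main algorithm is a search for the unknown vector $y$.

*Initialization.* Find $z,o,\theta_0$ by Theorem 7. The level form obtained in testing $h(o)$ against $2\theta_0$ has a level strictly between $f(z)$ and $f^*$. Scale it to a form $\bar h$ with $\bar h(z)=-1$. On $D$ we have $\bar h>0$, and $h\le\bar h$ by Theorem 2.

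For $j\in J$ put $U_j=\bar h(v)/s_j(v)$, where $v$ maximizes $s_j$ over $D$. For $j\notin J$ put $U_j=1$. Then $U\ge y$. Set

$$\varepsilon=\frac1{32n^2m^3}.$$

*Iteration.* Run Algorithm 1 with $N=m$ and the following trial at $V$.

a) Put $H=\sum_jV_js_j$. For each $j\in J$, find a vertex $v^j$ satisfying (1), and test $h(v^j)$ against $H(v^j)$. If $h(v^j)>H(v^j)$ for some $j$, reject $V$.

b) Otherwise, for each $j\in J$, test $h(v^j)$ against $0$. Then bisect the interval $[0,H(v^j)]$ by tests, until $h(v^j)$ is located in an interval of length at most $\varepsilon H(v^j)$.

c) Perform the following three steps $m^2+1$ times.

- c.1) Put $g=-l$, where $l$ is the current form, and find a vertex $v$ satisfying (6).
- c.2) Choose an index $k$ maximizing $V_ks_k(v)$. Record the pair $(k,u)$, where $u=8n^2g(v)/s_k(v)$.
- c.3) Test $h(v)$ against $0$.

d) Choose an index $k$ recorded at least $m+1$ times. Return it together with the least number $u$ recorded with it.

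*Notes.*

1) This trial never ends the search by itself. Algorithm 2 stops when some probe gives the minimum zero.

2) The recorded numbers depend on the answers of the oracle and need not be simple. The repetitions in c) ensure that the returned bound nevertheless passes a simple number. This prevents arbitrarily many small improvements.

**Theorem 9.** *Let $f$ be continuous, almost-convex and almost-concave on $\Sigma$, and let exact level forms be available at all points of $\Sigma$. Then Algorithm 2 finds a vertex of $D$ solving $(P)$ with $O(m^{14}\log^4m)$ oracle calls and LP calls, and polynomially many further arithmetic operations and comparisons. These bounds depend only on $m$.*

*Proof.* We check that the trial satisfies Definition 4 for $\tau=y$, with $y_1,\dots,y_m$ as parameters.

If $V\ge y$, then $h\le H$ on $D$ by (7). Hence a rejection in a) is legitimate.

In c.2) we have $s_k(v)>0$, because $H(v)>0$. By (6) and (7), every recorded pair satisfies $u>0$ and

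$$y_k\le h(v)/s_k(v)\le u .$$

It remains to find, for the returned pair $(k,u)$, a simple number $\varphi$ with

$$u\le\varphi\le V_k/2. \tag{8}$$

Consider one repetition of c), with its forms $l$ and $g=-l$ and its vertex $v$. By (A) there is $w\ge0$ such that

$$h+g=\sum_jw_js_j\quad\text{on }D. \tag{9}$$

By step b) and property (B), $h(v^j)-l(v^j)\le\varepsilon H(v^j)$ for $j\in J$. Thus $w_js_j(v^j)\le\varepsilon H(v^j)$, and (1) gives

$$w_js_j(x)\le2\varepsilon H(x),\quad\forall x\in D,\ \forall j. \tag{10}$$

Attach to this repetition an index $i$ maximizing $w_is_i(v)$. By (9),

$$0<h(v)+g(v)\le m\,w_is_i(v). \tag{11}$$

In particular $s_i(v)>0$.

The returned index $k$ was recorded in at least $m+1$ repetitions, so two of them have the same attached index $i$. Denote the data of the earlier one by $g,w,v$, and those of the later one by $g',w',v'$. Put

$$\Phi=h(v)\,\frac{s_i(v')}{s_i(v)},\qquad \varphi=\frac{8n^2m\,\Phi}{s_k(v')}.$$

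For the first inequality in (8), note that $h(v)$ was tested against $0$ in the earlier repetition. By (B), $g'(v)\le0$. Equation (9) for the later repetition, evaluated at $v$, therefore gives $w'_is_i(v)\le h(v)$. Combining this with (11) for the later repetition, we obtain

$$0<g'(v')\le m\,w'_is_i(v')\le m\Phi .$$

Consequently $\varphi>0$ and

$$u\le\frac{8n^2g'(v')}{s_k(v')}\le\varphi .$$

For the second inequality, use (11) and (10) for the earlier repetition, and then the choice of $k$ in the later one:

$$\Phi\le m\,w_is_i(v')\le2m\varepsilon H(v')\le2m^2\varepsilon\,V_ks_k(v').$$

Hence

$$\varphi\le16n^2m^3\varepsilon V_k=V_k/2 .$$

Finally, $\varphi$ is formed from the integer $8n^2m$ and the four values $h(v)$, $s_i(v')$, $s_i(v)$, $s_k(v')$. By (7) it is simple. This proves (8).

By Theorem 4, only $O(m^2S^2)$ trials can be completed. So within that many trials some probe gives the minimum zero and yields an optimal vertex.

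By Theorems 5 and 8, one trial needs $O(m^2n^2S^2)$ probes and LP calls. The initialization needs $O(n^4S^2+m)$. The total is $O(m^4n^2S^4)=O(m^{14}\log^4m)$, and the work between consecutive calls is polynomial in $m$. ∎

By [7, Theorem 1], which sharpens [11], a linear program with real data, $m$ constraints and $n$ variables can be solved deterministically in $O(nm^2+m^{50})$ operations. An optimal point of $D$ can be moved to an optimal vertex by Gaussian elimination and at most $n$ ratio tests. This gives the following.

**Corollary.** *Under the assumptions of Theorem 9, problem $(P)$ can be solved deterministically with $O(m^{14}\log^4m)$ oracle calls and $O(m^{64}\log^4m)$ arithmetic operations and comparisons on real numbers.*

## 4. LINEAR PROGRAMS WITH MONOTONE PARAMETRIC COSTS

Let $\psi_1,\dots,\psi_n$ be continuous, strictly decreasing functions on an interval, each having a zero. For $D$ as in Section 3, consider the problem

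$$(Q)\qquad \text{find } t \text{ such that }\ \min_{x\in D}\sum_i\psi_i(t)x_i=0 .$$

For every $x\in\Sigma$, the equation

$$\sum_i\psi_i(t)x_i=0 \tag{12}$$

has exactly one root, which we denote by $f(x)$.

**Theorem 10.** *Suppose that equations (12) can be solved exactly for all $x\in\Sigma$, and that the $\psi_i$ can be evaluated at the roots. Then $(Q)$ can be solved with $O(m^{14}\log^4m)$ such equations and LP calls.*

*Proof.* The left side of (12) is strictly decreasing in $t$, so it has the sign of $f(x)-t$. Hence $\sum_i\psi_i(f(q))x_i$ is a level form of $f$ at $q$, and the solution of $(Q)$ is $f^*=\min_Df$. The proof of Theorem 9 uses only level forms, so it applies. ∎

No convexity, smoothness or algebraic form of the $\psi_i$ is required. Here are some examples.

- For $\psi_i(t)=c_i-td_i$ with $d_i>0$, the function $f$ is linear fractional.
- For $\psi_i(t)=-1+\sum_{k=1}^Tr_{ik}(1+t)^{-k}$, $t>-1$, where the returns $r_{ik}$ of each project are nonnegative and not all zero, $f(x)$ is the internal rate of return of the portfolio $x$.
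- For $\psi_i(t)=\alpha\max\{r_i-t,0\}-(1-\alpha)\max\{t-r_i,0\}$ with $0<\alpha<1$, $f(x)$ is the $\alpha$-expectile of the distribution $x$ on the outcomes $r_i$.

Equations like (12) define the implicit utilities of [3], and related monotone representations are studied in [5]. Our last theorem shows that the covering simplex does not restrict the values that the objective can take at the vertices. Recall that suitably scaled slack variables map any polytope affinely onto a section of a simplex.

**Theorem 11.** *Let $D=\Sigma\cap L$ be nonempty, where $L$ is a linear subspace. Let $f_0$ be continuous, almost-convex and almost-concave on $D$ only. Then some function $f$ defined on $\Sigma$ by an equation (12) agrees with $f_0$ at all vertices of $D$.*

*Proof.* Let $t_1<\dots<t_p$ be the values of $f_0$ at the vertices, and let $l^1,\dots,l^p$ be level forms on $D$ with these levels. We modify $l^2,\dots,l^p$ in turn so that every difference $l^k-l^{k+1}$ has positive coefficients.

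The form $l^k$ is positive on the nonempty polytope $D\cap\{l^{k+1}\ge0\}$. By linear programming duality, $l^k-\mu l^{k+1}>0$ on $D$ for some $\mu\ge0$, and by continuity we may take $\mu>0$. By Farkas' lemma this form agrees on $L$ with a form $c$ whose coefficients are all positive. Replace $l^{k+1}$ by $l^k-c$, which equals $\mu l^{k+1}$ on $D$.

Now put $\psi_i(t_k)=l^k_i$, interpolate linearly, and continue with slope $-1$ outside $[t_1,t_p]$. Each $\psi_i$ is continuous, strictly decreasing and has a zero. At a vertex $v$ with $f_0(v)=t_k$, equation (12) has the root $t_k$. ∎

## 5. CONCLUDING REMARKS

Theorem 11 is an existence statement and does not construct the oracle outside $D$. Algorithm 2 needs exact level hyperplanes at infeasible points. We have not proved a strongly polynomial bound when $f$ is accessible only on $D$, or only through its values.

Our bounds count operations on real numbers. We make no claim about the lengths of intermediate numbers, which depend on the answers of the oracle. The exponents have not been optimized, and no computational experiments are reported.

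## REFERENCES

1. A. Charnes and W. W. Cooper, *Programming with linear fractional functionals*, Naval Res. Logist. Quart., **9** (1962), 181–186.
2. D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh, *An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems*, Math. Oper. Res., **48** (2023), 1934–1958.
3. E. Dekel, *An axiomatic characterization of preferences under uncertainty: Weakening the independence axiom*, J. Econom. Theory, **40** (1986), 304–318.
4. W. Dinkelbach, *On nonlinear fractional programming*, Management Sci., **13** (1967), 492–498.
5. J. Finocchiaro and R. Frongillo, *Convex elicitation of continuous properties*, Advances in Neural Information Processing Systems, **31** (2018).
6. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer-Verlag, Berlin, 1988.
7. Y. Li, J. Tang, and C. Fang, *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.
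8. B. Martos, *The direct power of adjacent vertex programming methods*, Management Sci., **12** (1965), 241–252.
9. N. Megiddo, *Combinatorial optimization with rational objective functions*, Math. Oper. Res., **4** (1979), 414–424.
10. Nguyen Anh Tuan and Pham Canh Duong, *Minimization of an almost-convex and almost-concave function*, Vietnam J. Math., **24** (1996), no. 1.
11. OpenAI, preprint on strongly polynomial linear programming, 2026 (cited as described in [7]).
12. T. Radzik, *Fractional combinatorial optimization*, in: Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, 429–478.
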